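\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
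\numberwithin{equation}{section}

\title{Optimal Investment and Consumption at the Jump Limit of Integrated Variance Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous variance clocks can converge to pure-jump clocks. For example, the hyper-rough Heston model tends to a normal inverse Gaussian model as its Hurst index $h$ decreases to $-1/2$. We determine what becomes of the infinite-horizon investment-consumption problem in such limits, for power utility with risk aversion $R>1$, constant coefficients and a positive effective discount rate. A general stability theorem, which also covers non-affine Volterra clocks, shows that the limit depends on when the investor may trade. In the Heston model, with rebalancing on a calendar grid of vanishing mesh $\Delta$ and without short sales or borrowing, the value is asymptotically an explicit function of the single number $\Delta^{h+1/2}$. This function interpolates between the jump market and a market in which one can trade inside the jumps. In incomplete markets, apart from two buy-and-hold cases, the frictionless value does not converge to the value of the jump market. For each fixed $h<0$ we prove that calendar rebalancing in an incomplete market loses at least order $\Delta^{2h+1}$, unless the optimal stock fraction takes only the values $0$ and $1$. This rate is shown to be sharp for zero correlation and a Merton fraction in $(0,1)$.
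\end{abstract}

\section{Introduction}

A price can move far in a short time either by jumping or by passing through a burst of variance. Integrated variance clock (IVC) models connect these two descriptions. In such a model the discounted price is a geometric Brownian motion read at a continuous non-decreasing clock $U$. The main example is the hyper-rough Heston model \cite{JR,AJ}, in which
\begin{equation}\label{eq:heston}
U_t=\int_0^t\Big(Y_0+\kappa\theta\int_0^sK(y)\,dy\Big)ds+\int_0^tK(t-s)(-\kappa U_s+\nu W_{U_s})\,ds,\qquad K(t)=\frac{t^{h-1/2}}{\Gamma(h+1/2)}.
\end{equation}
For $h\in(-1/2,0]$ the clock has no density. As $h\downarrow-1/2$ it converges to an inverse Gaussian subordinator \cite{AAR}, and the log-price becomes a normal inverse Gaussian (NIG) L\'evy process.

Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH} developed the theory of optimal investment and consumption for continuous clocks and solved the problem in the model \eqref{eq:heston}. They regard singular clocks as a regime between stochastic volatility and jumps. Their investor trades continuously, however, and their solution has the same form whether or not the clock is singular. This leaves two questions. Does the investor's problem approach that of the jump market when the prices do? And what does a singular clock cost an investor who cannot trade continuously?

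Both answers are governed by one number. Suppose that the investor rebalances every $\Delta$ units of calendar time, without short sales or borrowing. We show that, as $h\downarrow-1/2$ and $\Delta\downarrow0$ at arbitrary relative speeds, the value for initial wealth $x$ and risk aversion $R>1$ satisfies
\begin{equation}\label{eq:main}
V(h,\Delta)=\frac{x^{1-R}}{1-R}\,\xi_q^{-R}+o(1),\qquad q=\Delta^{h+1/2}.
\end{equation}
The consumption rate $\xi_q$ is given by an explicit scalar equation. At $q=1$ it is the Merton rate of the NIG market. At $q=0$ the investor trades continuously inside every jump. In between, each jump splits into infinitely many smaller jumps, and she can trade between these but not during them.

\subsection*{Contributions}

Throughout, $R>1$, the coefficients are constant, and the effective discount rate $\eta$ of Section~\ref{sec:setting} is positive.

The first contribution is a stability theorem for IVC models whose clocks converge to a possibly discontinuous family of Brownian stopping times (Theorem~\ref{thm:stability}). It gives convergence of values and of optimal consumption. We apply it to Volterra clocks, affine or not, whose kernels concentrate at zero (Theorem~\ref{thm:volterra}). On a calendar grid, the limit is selected by the kernel mass $q$ that lies below the scale of the grid, provided that no mass remains on that scale itself. We need neither uniqueness in law nor a predictable representation property.

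The second contribution is the explicit solution of all the limit problems in the affine case (Theorem~\ref{thm:verification}), which yields \eqref{eq:main} (Theorem~\ref{thm:heston}). Let $\pi_*$ be the stock fraction of the frictionless limit, and suppose that the market is incomplete. If $\pi_*\notin\{0,1\}$, the values found in \cite{AGHH} converge to a limit strictly above the value of the NIG market. If $\pi_*\in(0,1)$, a calendar grid attains this limit if and only if $(h+1/2)\log(1/\Delta)\to\infty$. By contrast, rebalancing on the variance clock attains it with a number of trades that may diverge arbitrarily slowly.

The third contribution concerns a fixed index $h\in(-1/2,0)$ (Theorem~\ref{thm:rate}). In an incomplete market the loss from calendar rebalancing is at least of order $\Delta^{2h+1}$, unless the optimal stock fraction takes only the values $0$ and $1$. So the classical order $\Delta$ fails for every negative Hurst index. We prove a matching upper bound for zero correlation and a Merton fraction in $(0,1)$. For non-zero correlation the upper bound is left open.

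\subsection*{Related literature}

Jump limits of continuous volatility models were obtained under fast mean reversion in \cite{Me,AD}, and for $h\downarrow-1/2$ in \cite{AAR}. Abi Jaber, Attal and S{\o}jmark \cite{AAS} treat non-affine Volterra clocks and identify the limit, by a martingale argument, as a Brownian first passage process. They and McCrickerd \cite{Mc} observe that the limit retains the path along which each jump is traversed. These works concern the processes themselves. Our question is how much of that hidden path an investor can use. The convergence of the clock in Proposition~\ref{prop:geometry} is a version of \cite[Thm.~3.9]{AAS}, and Lemma~\ref{lem:passage} is close in spirit to the inverse Gaussian simulation scheme of \cite{AA}. The nested record sets that appear below are those of Bertoin's Brownian fragmentation \cite{Be}.

The stability theorem \cite[Thm.~3.15]{AGHH} requires weak convergence in the locally uniform topology. Larsen and \v{Z}itkovi\'c \cite{LZ} perturb the market price of risk on a fixed probability space. Bayraktar, Dolinsky and Guo \cite{BDG} treat weakly converging incomplete markets with a continuous limit. None of these results applies when continuous prices converge to discontinuous ones. The Merton problem in exponential L\'evy markets, which is our case $q=1$, is classical \cite{Ka,Nu}.

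In regular diffusion models, rebalancing with mesh $\Delta$ produces a mean squared tracking error of order $\Delta$ \cite{BKL}. Slower rates are known for irregular payoffs \cite{GT}, and suitable stopping times improve the constant \cite{Fu}. In Theorem~\ref{thm:rate} the slower rate is caused by the clock, and it occurs even when the target fraction is constant.

\subsection*{Outline}

Section~\ref{sec:setting} defines the markets and the limit problems. Section~\ref{sec:stability} proves the stability theorem and applies it to Volterra clocks. Section~\ref{sec:verification} solves the affine limit problems, and Section~\ref{sec:heston} treats the hyper-rough Heston model. Appendix~\ref{app} contains the proof of a measurability lemma.

\section{Integrated Variance Clock Models and Their Limits}\label{sec:setting}

Fix $R>1$ and put $p=R-1$. The interest rate $r$, the impatience rate $\delta$, the excess return per unit variance $\Lambda$ and the correlation $\rho\in[-1,1]$ are constants. We write $\bar\rho=\sqrt{1-\rho^2}$ and assume that
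\[
\eta:=(\delta+pr)/R>0.
\]
Prices, wealth and consumption are discounted at rate $r$. Filtrations are right-continuous and augmented.

An \emph{IVC model} is a filtered probability space carrying strongly orthogonal continuous local martingales $M,M^\perp$, started at zero, with common quadratic variation $U$. We assume $U_\infty=\infty$. By the Dambis--Dubins--Schwarz theorem, $(M,M^\perp)=B_U$, where $B=(W,W^\perp)$ is a planar Brownian motion in the time-changed filtration. Each $U_t$ is a stopping time of that filtration, and $\cF_t$-measurable variables are known at $U_t$. We call $t$ \emph{calendar time} and the argument $u$ of $B$ \emph{business time}. The stock price is
\[
S_t=\cS_{U_t},\qquad \cS_u=\exp\big((\Lambda-\tfrac12)u+\rho W_u+\bar\rho W^\perp_u\big).
\]
A process in calendar time is read in business time by evaluating it at $T_u=\inf\{t:U_t\ge u\}$.

A \emph{strategy} consists of a predictable $S$-integrable number of shares $\vartheta$ and a progressively measurable consumption rate $c\ge0$ such that
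\[
X_t=1+\int_0^t\vartheta\,dS-\int_0^tc_s\,ds\ge0 .
\]
Its \emph{cost} is
\begin{equation}\label{eq:cost}
J(c)=\E\int_0^\infty e^{-R\eta t}c_t^{-p}\,dt.
\end{equation}
If $J$ is the infimum of the cost over a class of strategies, the maximal expected utility from initial wealth $x$ is $x^{1-R}J/(1-R)$. The problem over all strategies is the one studied in \cite{AGHH}; we call it \emph{frictionless}. The riskless plan $c^0_t=\eta e^{-\eta t}$ has cost $\eta^{-R}$, so all infima below are finite.

\begin{definition}
Let $0=t_0\le t_1\le\dots$ be finite stopping times that tend to infinity. A strategy is \emph{rebalanced at} $(t_k)$ if $\vartheta$ is constant and $\cF_{t_k}$-measurable on each $(t_k,t_{k+1}]$, and $0\le\vartheta S\le X$.
\end{definition}

Thus there are no short sales and no borrowing, and consumption between two dates is paid from the bank account.

The limit problems live on the Wiener space of $B$, with its Brownian filtration $(\cG_u)$. A \emph{limit clock} is a right-continuous, strictly increasing family $(U^\infty_t)_{t\ge0}$ of finite stopping times. It may have jumps. A \emph{limit strategy} is a pair $(\vartheta,c)$, where $\vartheta$ is $(\cG_u)$-predictable and $\cS$-integrable, $c\ge0$ is progressively measurable for $(\cG_{U^\infty_t})$, and
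\[
\cX_u=1+\int_0^u\vartheta\,d\cS-C_u\ge0,\qquad C_u=\int_0^\infty c_t\one_{\{U^\infty_t<u\}}\,dt .
\]
So the investor trades in business time and consumes in calendar time. The processes $C$ and $\cX$ are continuous because $U^\infty$ is strictly increasing. Let $J_*$ be the infimum of \eqref{eq:cost} over all limit strategies.

To restrict the trading times, fix $\kappa\ge0$, $\nu>0$ and a $C^1$ bijection $f$ of $[0,\infty)$ with $f'>0$. For $q\in[0,1]$ set
\begin{gather*}
D^q_u=(1+q\kappa)f^{-1}(u)-q\nu W_u,\qquad \bar D^q_u=\max_{w\le u}D^q_w,\qquad \tau_q(v)=\inf\{u:D^q_u>v\},\\
\cR_q=\{u:D^q_u=\bar D^q_u\},\qquad \ell^q_u=\sup\big(\cR_q\cap[0,u)\big),\qquad \ell^q_0=0.
\end{gather*}
The components of the complement of the record set $\cR_q$ are called \emph{gaps}. For $q'<q$ we have $D^{q'}=\frac{q'}qD^q+(1-\frac{q'}q)f^{-1}$, and hence
\begin{equation}\label{eq:nested}
\cR_1\subset\cR_q\subset\cR_{q'}\subset\cR_0=[0,\infty).
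\end{equation}
For $q>0$, the law of $D^q/(q\nu)$ is locally equivalent to Wiener measure by Girsanov's theorem. Consequently, for every $q$, the process $\tau_q$ is a.s.\ continuous at each fixed level, and for fixed $u$ the point $\ell^q_u$ is a.s.\ the unique maximiser of $D^q$ on $[0,u]$.

\begin{definition}
A limit strategy is \emph{$q$-admissible} if $\vartheta_u=\chi_{\ell^q_u}$ for $\PP\otimes du$-a.e.\ $(\omega,u)$, where $\chi$ is predictable and $0\le\chi\cS\le\cX$. The infimum of \eqref{eq:cost} over these strategies is denoted by $J_q$.
\end{definition}

The next lemma says that nothing can be learnt in the first instant of a gap. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:germ}
Suppose that a limit strategy satisfies $0\le\vartheta\cS\le\cX$ a.e., and that $\vartheta$ is a.e.\ constant on each gap of $\cR_q$. Then it is $q$-admissible.
\end{lemma}

\section{General Stability Theory at Discontinuous Clocks}\label{sec:stability}

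\subsection{Convergence of Values and Optimal Consumption}

Consider a sequence of IVC models with clocks $U^n$, Brownian motions $B^n$ and rebalancing dates $(t^n_k)$. Let $J^n_*$ be the frictionless cost and $J^n$ the minimal cost of strategies rebalanced at $(t^n_k)$. The last rebalancing before business time $u>0$ takes place at
\[
\ell^n_u=\max\{U^n_{t^n_k}:U^n_{t^n_k}<u\}.
\]
When an object defined on Wiener space appears in the $n$-th model, it is evaluated at $B^n$. Convergence \emph{in measure} refers to the product of the probability and Lebesgue measure, on bounded time intervals.

\begin{theorem}\label{thm:stability}
Let $U^\infty$ be a limit clock such that $U^n_t-U^\infty_t\to0$ in probability for every $t>0$.
\begin{enumerate}[(a)]
\item We have $J^n_*\to J_*$.
\item Let $q\in[0,1]$. Suppose in addition that $U^\infty$ takes values in $\cR_q$ and that $\ell^n_u-\ell^q_u\to0$ in probability for every $u>0$. Then $J^n\to J_q$, and $J_q$ is attained.
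\item In either case, if $c$ is optimal for the limit problem and $c^n$ is asymptotically optimal in the $n$-th model, then $c^n-c\to0$ in measure.
\end{enumerate}
\end{theorem}

The theorem follows from the next two propositions. We write $\ell=\ell^q$ and $t_k=t_k^n$. To deal with the singularity of the cost at zero we add a small reserve, a device similar to the perturbation in \cite{HHJ}. For $\lambda>0$ put $J^\lambda(c)=J(c+\lambda c^0)$. The integrand of $J^\lambda$ is convex in $c$, Lipschitz in $c$ on bounded time intervals, and at most $(\lambda\eta)^{-p}e^{-\eta t}$. Hence $J^\lambda(c^n)-J^\lambda(\tilde c^n)\to0$ whenever $c^n-\tilde c^n\to0$ in measure.

\begin{proposition}\label{prop:upper}
In case (a) or (b), let $(\vartheta,c)$ be admissible for the limit problem. Then there are admissible plans $\tilde c^n$ with $\tilde c^n-c\to0$ in measure and $\limsup_nJ(\tilde c^n)\le J(c)$.
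\end{proposition}

\begin{proof}
Fix $\lambda,\varepsilon>0$ and set $c^\varepsilon_t=c_{t-\varepsilon}\one_{\{\varepsilon\le t\le1/\varepsilon\}}$. The paths of $c$ are locally integrable, so $c^\varepsilon\to c$ in measure as $\varepsilon\downarrow0$.

In case (a), hold $\vartheta_{U^n_t}$ shares and consume $c^n_t=c^\varepsilon_t\one_{\{U^\infty_{t-\varepsilon}<U^n_t\}}$. This plan is adapted, and $\int_0^tc^n_s\,ds\le C_{U^n_t}$, so wealth stays non-negative. Moreover $c^n-c^\varepsilon\to0$ in measure, since $U^\infty_{t-\varepsilon}<U^\infty_t$.

In case (b), put instead
\[
c^n_t=c^\varepsilon_t\one_{\{U^\infty_{t-\varepsilon}<U^n_{t_k}\}}\quad\text{for }t\in(t_k,t_{k+1}],\qquad\text{so that}\quad\int_0^tc^n_s\,ds\le C_{U^n_{t_k}}.
\]
Again $c^n-c^\varepsilon\to0$ in measure. Indeed, fix $t$ and a rational $u$. On $\{U^\infty_{t-\varepsilon/2}<u<U^\infty_t\}$ we have $\ell_u\ge U^\infty_{t-\varepsilon/2}$. So on this event, up to a set of vanishing probability, $U^n_{t_k}\ge\ell^n_u>U^\infty_{t-\varepsilon}$. Countably many such events cover the space.

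Write $\vartheta=\chi_\ell$. Bounded continuous adapted processes generate the predictable $\sigma$-field, so they are dense in probability for any finite measure on it. Apply this to the image of $\PP\otimes e^{-u}du$ under $(\omega,u)\mapsto(\omega,\ell_u)$, and truncate. We obtain continuous adapted $\chi^m$ with $0\le\chi^m\cS\le\cX$ and $\chi^m_\ell\to\chi_\ell$ in measure. By continuity, $\chi^m_{\ell^n}-\chi^m_\ell\to0$ in measure as $n\to\infty$. All these integrands are dominated by the running maximum of $\cX/\cS$. Therefore
\[
I^{m,n}_u=\int_0^u(\chi^m_{\ell^n}-\chi_\ell)\,d\cS
\]
tends to zero locally uniformly in probability, as first $n\to\infty$ and then $m\to\infty$.

Start with wealth $1+\lambda$, hold $\chi^m_{U^n_{t_k}}$ shares on $(t_k,t_{k+1}]$ and consume $c^n$. At the first date $t_k$ with $|I^{m,n}_{U^n_{t_k}}|>\lambda$, sell the shares and stop consuming. During an earlier period $(t_k,t_{k+1}]$, with $u=U^n_{t_k}$, the bank balance is at least
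\[
\cX_u-\chi^m_u\cS_u+\lambda+I^{m,n}_u\ge0 .
\]
So the strategy is admissible. Since $U^n_{1/\varepsilon}$ is tight, the probability of stopping before $1/\varepsilon$ vanishes in the iterated limit.

In both cases, add the reserve $\lambda c^0$ and divide the plan by $1+2\lambda$. Let $n\to\infty$, $m\to\infty$ and $\varepsilon\downarrow0$, in this order. The costs converge to $(1+2\lambda)^pJ^\lambda(c)\le(1+2\lambda)^pJ(c)$. Finally let $\lambda\downarrow0$ and take a diagonal sequence.
\end{proof}

\begin{proposition}\label{prop:lower}
In case (a), $J_*\le\liminf_nJ^n_*$. In case (b), there is a $q$-admissible strategy with $J(c)\le\liminf_nJ^n$.
\end{proposition}

\begin{proof}
Pass to a subsequence and choose strategies $(\vartheta^n,c^n)$ whose costs converge to the lower limit. Read $\vartheta^n$ in business time and let $\varphi^n=\vartheta^n\cS$ be the amount held in the stock. With $\iota=0$ in case (a) and $\iota=1$ in case (b), admissibility gives
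\begin{equation}\label{eq:budgetn}
\iota\varphi^n_u+\int_0^\infty c^n_t\one_{\{U^n_t<u\}}\,dt\le1+\int_0^u\vartheta^n\,d\cS .
\end{equation}

\textbf{Step 1: bounds.} In case (b), $\varphi^n\ge0$, so \eqref{eq:budgetn} and Gronwall's lemma give $\E(\varphi^n_u)^2\le e^{(2|\Lambda|+1)u}$.

In case (a), fix $N>1$. When wealth reaches $N$, sell the shares and consume $Nc^0$ from then on. This raises the cost by at most $N^{-p}\eta^{-R}$ and ensures $0\le X^n\le N$. By It\^o's formula, the drift of $(N-X^n)^2$ is at least $(\frac12(\varphi^n)^2-2N^2\Lambda^2)\,dU^n$. Hence $\E\int_0^u(\varphi^n_w)^2dw\le2N^2+4N^2\Lambda^2u$. We continue with the modified strategies and let $N\to\infty$ at the end.

\textbf{Step 2: projection.} Choose $\varepsilon_n\downarrow0$ so slowly that the indicator of $\{|U^n_t-U^\infty_t|\le\varepsilon_n\}$ tends to one in measure. Let $\bar c^n$ and $\bar\varphi^n$ be the processes on Wiener space given by
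\[
\bar c^n_t=\E\big[c^n_t\one_{\{|U^n_t-U^\infty_t|\le\varepsilon_n\}}\,\big|\,B^n\big],\qquad\bar\varphi^n_u=\E[\varphi^n_u\,|\,B^n].
\]
Recall that $B^n$ is a Brownian motion in the time-changed filtration. By the strong Markov property, $\bar c^n_t$ is $\cG_{U^\infty_t+\varepsilon_n}$-measurable. Also, $\bar\varphi^n$ has a predictable version, and conditioning on $B^n$ commutes with integration against $d\cS/\cS$. The last two facts are clear for simple integrands and extend by $L^2$-continuity. So for $y>\varepsilon_n$, \eqref{eq:budgetn} yields
\begin{equation}\label{eq:budgetbar}
\iota\bar\varphi^n_u+\int_0^\infty\bar c^n_t\one_{\{U^\infty_t\le u-y\}}\,dt\le1+\int_0^u\bar\varphi^n\,\frac{d\cS}{\cS}.
\end{equation}
By Jensen's inequality, $J^\lambda(\bar c^n)\le J(c^n)+o(1)$ for every $\lambda>0$.

\textbf{Step 3: the limit.} By Mazur's lemma and \cite[Lem.~A1.1]{DS}, some forward convex combinations of $(\bar\varphi^n,\bar c^n)$ converge a.e.\ to a pair $(\varphi,c)$, where $c$ is $[0,\infty]$-valued and the first component also converges in $L^2$ on bounded intervals. By right-continuity of the filtration, $c_t$ is $\cG_{U^\infty_t}$-measurable for a.e.\ $t$, so $c$ has a progressively measurable version. Put $\vartheta=\varphi/\cS$. Apply Fatou's lemma in \eqref{eq:budgetbar} and let $y\downarrow0$. This gives $0\le\iota\varphi\le\cX$ a.e., so $(\vartheta,c)$ is a limit strategy. Convexity and dominated convergence give $J^\lambda(c)\le\limsup_nJ(c^n)$. Letting $\lambda\downarrow0$, the same bound holds for $J(c)$. This settles case (a).

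In case (b), fix $0<u<u'$. We have $\vartheta^n_u=\vartheta^n_{u'}$ on $\{\ell^n_{u'}<u\}$. Hence
\[
(\cS_u\wedge\cS_{u'})\,|\vartheta^n_u-\vartheta^n_{u'}|\,\one_{\{\ell_{u'}<u\}}\to0
\]
in probability, and in $L^1$ by Step 1. Convergence in $L^1$ is preserved by projection and by convex combinations. So, for a.e.\ $(u,u')$, we have $\vartheta_u=\vartheta_{u'}$ a.s.\ on $\{\ell_{u'}<u\}$. This means that $\vartheta$ is a.e.\ constant on each gap, and Lemma~\ref{lem:germ} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Parts (a) and (b) follow from the two propositions. For (c), let $\tilde c^n$ be given by Proposition~\ref{prop:upper}. The plan $(c^n+\tilde c^n)/2$ is admissible, so
\[
\tfrac12J(c^n)+\tfrac12J(\tilde c^n)-J\big(\tfrac12(c^n+\tilde c^n)\big)\to0 .
\]
The non-negative function $\frac12x^{-p}+\frac12y^{-p}-(\frac{x+y}2)^{-p}$ is bounded away from zero when $y$ lies in a compact subset of $(0,\infty)$ and $|x-y|\ge\varepsilon$. Since $0<c<\infty$ a.e., it follows that $c^n-\tilde c^n\to0$ in measure.
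\end{proof}

\subsection{Volterra Clocks}

Let $K\ge0$ be non-increasing and locally integrable, and put $\bar K(t)=\int_0^tK(s)\,ds$. Let $G$ be non-decreasing and locally Lipschitz with $G(0)=0$. Following \cite{AAS}, we say that an IVC model has a \emph{Volterra clock} with data $(K,G)$ if $M$ is a martingale and $U=f(A)$, where
\begin{equation}\label{eq:volterra}
A_t=G(t)+\int_0^tK(t-s)Z_s\,ds=G(t)+\int_0^t\bar K(t-s)\,dZ_s,\qquad Z=-\kappa A+\nu M.
\end{equation}
Existence results are given in \cite{AJ,AAS}. We work with arbitrary weak solutions. Note that $D^q_{U_t}=A_t-qZ_t$.

\begin{assumption}\label{ass}
The $n$-th model has a Volterra clock with data $(K_n,G_n)$, and $\bar K_n(t)\to1$ for every $t>0$. The functions $G_n$ are Lipschitz on compact sets uniformly in $n$, and converge pointwise to a strictly increasing unbounded function $G_\infty$. We put $U^\infty_t=\tau_1(G_\infty(t))$.
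\end{assumption}

\begin{theorem}\label{thm:volterra}
Under Assumption~\ref{ass}, the frictionless costs converge to $J_*$. Moreover:
\begin{enumerate}[(a)]
\item If $t^n_k=k\Delta_n$, where $\Delta_n\to0$ and $\bar K_n(y\Delta_n)\to q$ for every $y>0$, then $J^n\to J_q$.
\item If $t^n_k=\inf\{t:U^n_t\ge k\varepsilon_n\}$, where $\varepsilon_n\to0$, then $J^n\to J_0$.
\end{enumerate}
In each case consumption converges as in Theorem~\ref{thm:stability}(c).
\end{theorem}

\begin{example}
For the fractional kernel with $h_n\downarrow-1/2$, the condition in (a) reads $\Delta_n^{h_n+1/2}\to q$. Every $q\in(0,1)$ also occurs with two exponential factors: take $K_n(t)=qa_ne^{-a_nt}+(1-q)a_n'e^{-a_n't}$ with $a_n\gg1/\Delta_n\gg a_n'\gg1$. The case in which $\bar K_n(y\Delta_n)$ has a limit that depends on $y$ is not covered.
\end{example}

The proof rests on the fact that each period of calendar time ends at an exact record of a suitable semimartingale. In the affine case, the first assertion below is \cite[Lem.~3.2]{AAR}.

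\begin{lemma}\label{lem:passage}
For a Volterra clock, the function $t\mapsto G(t)-\E A_t$ is non-decreasing. For every $T$, the process
\[
b_t(T)=G(T)+\int_0^t\bar K(T-s)\,dZ_s-A_t,\qquad t\le T,
\]
is non-negative and vanishes at $t=T$. For bounded deterministic $k$ and all $y,N>0$,
\begin{equation}\label{eq:maximal}
\PP\Big(\sup_{t\le T}\Big|\int_0^tk(s)\,dZ_s\Big|>y\Big)\le\frac{G(T)}N+\frac{C_N}y\|k\|_{L^2[0,T]},
\end{equation}
where $C_N$ depends only on $N,T,\kappa,\nu,f$ and the Lipschitz constant of $G$ on $[0,T]$.
\end{lemma}

\begin{proof}
The variable $A_t$ is integrable because $0\le A\le G+\nu K*M$. Taking expectations in \eqref{eq:volterra} gives $G(t)-\E A_t=\kappa\int_0^t\bar K(t-s)\,d\E A_s$, which is non-decreasing in $t$.

Equation \eqref{eq:volterra} says that $b_T(T)=0$. The process $\int_0^t\bar K(T-s)\,dM_s=\E[(K*M)_T\,|\,\cF_t]$ is a martingale. Therefore
\[
b_t(T)=\E[b_t(T)-b_T(T)\,|\,\cF_t]=\E\Big[\int_t^T\big(1+\kappa\bar K(T-s)\big)\,dA_s\,\Big|\,\cF_t\Big]\ge0 .
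\]
For \eqref{eq:maximal}, note that $\PP(A_T\ge N)\le G(T)/N$. Stop when $A$ reaches $N$, so that $d\langle M\rangle\le(\max_{[0,N]}f')\,dA$. Then apply Doob's inequality and $d\E A\le dG$.
\end{proof}

\begin{proposition}\label{prop:geometry}
Under Assumption~\ref{ass}, $U^n_T-U^\infty_T\to0$ in probability for every $T>0$. In the setting of Theorem~\ref{thm:volterra}(a), also $\ell^n_u-\ell^q_u\to0$ in probability for every $u>0$.
\end{proposition}

\begin{proof}
We omit the index $n$ from $A$, $Z$ and $\Delta$.

\textbf{Step 1: the clock.} By \eqref{eq:maximal},
\[
e_n=|G_n(T)-G_\infty(T)|+\sup_{t\le T}\Big|\int_0^t(\bar K_n(T-s)-1)\,dZ_s\Big|\to0
\]
in probability. By Lemma~\ref{lem:passage}, $D^1\le G_\infty(T)+e_n$ on $[0,U^n_T]$ and $D^1_{U^n_T}\ge G_\infty(T)-e_n$. So on $\{e_n\le y\}$, for small $y>0$,
\[
\tau_1(G_\infty(T)-2y)\le U^n_T\le\tau_1(G_\infty(T)+y).
\]
The first claim follows because $\tau_1$ is a.s.\ continuous at $G_\infty(T)$.

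\textbf{Step 2: the dates are records.} Fix $T$ and consider the indices $k$ with $t_k\le T$. Put
\[
a(s)=\bar K_n(t_{k+1}-s)\ \text{ for }s\in(t_k,t_{k+1}],\qquad\tilde D_t=A_t-\int_0^ta(s)\,dZ_s,\qquad b_k=b_{t_k}(t_{k+1})\ge0.
\]
For $t\in[t_k,t_{k+1}]$ we have $b_t(t_{k+1})=b_k-(\tilde D_t-\tilde D_{t_k})$. Lemma~\ref{lem:passage} and induction on $k$ give
\begin{equation}\label{eq:record}
\max_{t\le t_{k+1}}\tilde D_t=\tilde D_{t_{k+1}}=\tilde D_{t_k}+b_k .
\end{equation}
Since $\int_0^1(\bar K_n(y\Delta)-q)^2dy\to0$, we have $a\to q$ in $L^2[0,T+1]$. So \eqref{eq:maximal} yields
\begin{equation}\label{eq:close}
\sup_{t\le T+1}|\tilde D_t-D^q_{U^n_t}|\to0\quad\text{in probability.}
\end{equation}

\textbf{Step 3: the steps are small.} Let $j(x)=\bar K_n(x+\Delta)-\bar K_n(x)$, a non-negative non-increasing function. Since $b_{t_k}(t_k)=0$,
\[
b_k=G_n(t_{k+1})-G_n(t_k)+\int_0^{t_k}j(t_k-s)\,dZ_s .
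\]
Fix $y\in(0,1)$ and let $E=\bigcup_k(t_k-y\Delta,t_k]$. Split the integral at $t_k-y\Delta$ and integrate each part by parts. This gives
\[
\max_kb_k\le C\Delta+2j(y\Delta)\sup_{t\le T}|Z_t|+2\bar K_n(\Delta)\sup_{t\le T}\Big|\int_0^t\one_E\,dZ\Big| .
\]
We have $j(y\Delta)\to q-q=0$. By \eqref{eq:maximal}, the first supremum is tight, and the second tends to zero in probability as $y\downarrow0$, uniformly in large $n$. Hence $\max_kb_k\to0$ in probability.

\textbf{Step 4: conclusion.} Fix $u$. By Step 1, $\limsup_n\PP(U^n_T\le u)$ is small for large $T$. On $\{U^n_T>u\}$ there is a $k$ with $t_k\le T$ and $\ell^n_u=U^n_{t_k}<u\le U^n_{t_{k+1}}$. Now \eqref{eq:record}, \eqref{eq:close} and Step 3 show that $\bar D^q_u-D^q_{\ell^n_u}\to0$ in probability. The continuous process $D^q$ has a law that does not depend on $n$, and $\ell^q_u$ is its unique maximiser on $[0,u]$. Hence $\ell^n_u-\ell^q_u\to0$ in probability.
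\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volterra}]
The process $U^\infty$ is a limit clock with values in $\cR_1\subset\cR_q$. In (b) we have $|\ell^n_u-u|\le\varepsilon_n$ and $\ell^0_u=u$. So all claims follow from Proposition~\ref{prop:geometry} and Theorem~\ref{thm:stability}.
\end{proof}

\section{Verification Theorem}\label{sec:verification}

In this section $f$ is the identity and $U^\infty_t=\tau_1(gt)$ for a constant $g>0$. For $\pi\in\R$ and $\beta\ge0$, define
\[
\Gamma_0(\pi,\beta)=(1+\kappa)\beta+\tfrac12\nu^2\beta^2-p\pi(\Lambda-\rho\nu\beta)+\tfrac12pR\pi^2 .
\]
For $q\in(0,1]$ and $\pi\in[0,1]$, define
\begin{equation}\label{eq:Gamma}
\Gamma_q(\pi,\beta)=\frac\beta q+\frac{p\rho\pi}{q\nu}+\int_0^\infty\Big(e^{-\beta(1-q)u/q}\,\E\big[(1+\pi j_u)^{-p}\big]-1\Big)\,n_q(du)\in(-\infty,\infty],
\end{equation}
where
\[
j_u=\exp\Big(\Big(\Lambda-\frac12+\frac{\rho(1+q\kappa)}{q\nu}\Big)u+\bar\rho W^\perp_u\Big)-1,\qquad
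n_q(du)=\frac{1}{q\nu u^{3/2}}\,\phi\Big(\frac{(1+q\kappa)\sqrt u}{q\nu}\Big)\,du,
\]
and $\phi$ is the standard normal density. For $q\in[0,1]$ let
\begin{equation}\label{eq:beta}
\beta_q=\max\{\beta\ge0:\Gamma_q(\pi,\beta)\le0\text{ for some }\pi\in[0,1]\},
\end{equation}
and choose $\pi_q\in[0,1]$ with $\Gamma_q(\pi_q,\beta_q)\le0$. Define $\beta_*$ and $\pi_*$ in the same way from $\Gamma_0$, with $\pi$ ranging over $\R$. In the notation $R_\rho=(1-\rho^2)R+\rho^2$, $\tilde\kappa=\kappa+p\rho\Lambda\nu/R$ and $\eta_1=p\Lambda^2/(2R^2)$ of \cite{AGHH}, this gives
\begin{equation}\label{eq:star}
\beta_*=\frac{R}{\nu^2R_\rho}\Big(\sqrt{(1+\tilde\kappa)^2+2\nu^2R_\rho\eta_1}-(1+\tilde\kappa)\Big),\qquad\pi_*=\frac{\Lambda-\rho\nu\beta_*}R .
\end{equation}

\begin{theorem}\label{thm:verification}
For every $q\in[0,1]\cup\{*\}$, the number $\beta_q$ is well defined, and
\[
J_q=\xi_q^{-R},\qquad\xi_q=\eta+g\beta_q/R .
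\]
It is optimal to consume the fraction $\xi_q$ of wealth and to reset the stock fraction to $\pi_q$ at every point of $\cR_q$, where $\cR_*=[0,\infty)$.
\end{theorem}

\begin{proof}
The idea is to index the market by the level $v$ of $D^q$. In this time scale both the log-price and the process that determines calendar time are L\'evy processes. For $q=*$ we use the objects of the case $q=0$, with $\pi\in\R$. Write $\tau=\tau_q$ and set
\[
S^q_v=\cS_{\tau(v)},\qquad\cT_v=D^1_{\tau(v)},\qquad dY^\pi_v=\pi Y^\pi_{v-}\,dS^q_v/S^q_{v-},\quad Y^\pi_0=1 .
\]
For a locally bounded $(\cG_{\tau(v)})$-predictable process $\psi$,
\begin{equation}\label{eq:timechange}
\int_0^v\psi\,dS^q=\int_0^{\tau(v)}\psi_{\bar D^q_u}\,d\cS_u .
\end{equation}
This is immediate for simple $\psi$ and extends by a monotone class argument. Also, $\ell^q_u=\tau(\bar D^q_u-)$ for a.e.\ $u$. In particular, $Y^\pi_v=\mathcal Y^\pi_{\tau(v)}$, where $\mathcal Y^\pi>0$ is the self-financing portfolio in business time that resets its stock fraction to $\pi$ on $\cR_q$.

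\textbf{Step 1: the exponent.} We claim that
\begin{equation}\label{eq:exponent}
\E\big[(Y^\pi_v)^{-p}e^{\beta\cT_v}\big]=e^{v\Gamma_q(\pi,\beta)} .
\end{equation}
For $q=0$ this is It\^o's formula. For $q>0$, the process $\tau$ is a driftless subordinator with L\'evy measure $n_q$, and $q\nu W_{\tau(v)}=(1+q\kappa)\tau(v)-v$. Hence
\[
\cT_v=\frac{v-(1-q)\tau(v)}q,\qquad\log S^q_v=\Big(\Lambda-\frac12+\frac{\rho(1+q\kappa)}{q\nu}\Big)\tau(v)+\bar\rho W^\perp_{\tau(v)}-\frac{\rho v}{q\nu}.
\]
A jump of $\tau$ of size $u$ multiplies $Y^\pi$ by an independent copy of $1+\pi j_u$. So \eqref{eq:exponent} follows from the L\'evy--Khintchine formula under subordination \cite[Thms.~25.17 and 30.1]{Sa}.

The function $\Gamma_q$ is lower semicontinuous by Fatou's lemma, and $\Gamma_q(0,0)=0$. By Jensen's inequality and Wald's identity,
\[
\Gamma_q(\pi,\beta)\ge\beta\,\E\cT_1-p\,\E\log Y^\pi_1\ge\big((1+\kappa)\beta-p\Lambda^2/2\big)\E\tau(1).
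\]
So the maximum in \eqref{eq:beta} exists. The map $\Gamma_q(\pi,\cdot)$ is finite and continuous to the right of any point at which it is finite; for $q>0$ this holds because $\cT_1\le1/q$. The maximality of $\beta=\beta_q$ therefore implies
\begin{equation}\label{eq:saddle}
\Gamma_q(\pi_q,\beta)=\min_\pi\Gamma_q(\pi,\beta)=0,\qquad0<\Gamma_q(\pi_q,\beta+\lambda)<\infty\quad\text{for }\lambda>0 .
\end{equation}

\textbf{Step 2: the cost of the candidate.} Write $Y=Y^{\pi_q}$, $\xi=\xi_q$ and $\sigma_t=D^q_{U^\infty_t}=qgt+(1-q)U^\infty_t$. Since $U^\infty$ takes values in $\cR_q$ and $\sigma$ is right-continuous and strictly increasing, we have $U^\infty_t=\tau(\sigma_t)$. Thus $\sigma_t$ is a stopping time for $(\cG_{\tau(v)})$, and $\cT\le gt$ on $[0,\sigma_t]$, with equality at $\sigma_t$.

By \eqref{eq:exponent} and \eqref{eq:saddle}, $L=Y^{-p}e^{\beta\cT}$ is a martingale, so $\E L_{\sigma_t}\le1$. For $\lambda>0$ and $\gamma=\Gamma_q(\pi_q,\beta+\lambda)>0$, stop the martingale $L_ve^{\lambda\cT_v-\gamma v}$ at $\sigma_t\wedge v$. This gives
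\[
1\le e^{\lambda gt}\,\E L_{\sigma_t}+e^{\lambda gt-\gamma v}.
\]
Let $v\to\infty$ and then $\lambda\downarrow0$. We obtain $\E L_{\sigma_t}=1$, that is, $\E Y_{\sigma_t}^{-p}=e^{-\beta gt}$.

Set $\hat c_t=\xi e^{-\xi t}Y_{\sigma_t}$. This plan is financed by $\cX_u=e^{-\xi\bar D^1_u/g}\,\mathcal Y^{\pi_q}_u$ and $\chi=\pi_q\cX/\cS$, as the product rule shows; here we use that $\bar D^1$ is constant on the gaps of $\cR_q$. So it is admissible, and
\[
J(\hat c)=\xi^{-p}\int_0^\infty e^{-(R\eta+\beta g-p\xi)t}\,dt=\xi^{-R}.
\]

\textbf{Step 3: a deflator.} Put $\zeta=Y^{-R}e^{\beta\cT}$. For $q>0$ we have
\[
(1+\pi_qj)^{-R}(1+\pi j)=(1+\pi_qj)^{-p}+(\pi-\pi_q)\,j\,(1+\pi_qj)^{-R}.
\]
So the computation of Step 1 gives
\[
\log\E[\zeta_1Y^\pi_1]=\Gamma_q(\pi_q,\beta)-\frac1p\,\frac{d}{d\varepsilon}\Big|_{\varepsilon=0+}\Gamma_q\big(\pi_q+\varepsilon(\pi-\pi_q),\beta\big)\le0,
\]
where the inequality follows from \eqref{eq:saddle}. Differentiation under the integral in \eqref{eq:Gamma} is justified by monotone convergence. Indeed, the integrand is convex in $\pi$, it is $O(u)$ near zero uniformly in $\pi$, and the expectation at $\varepsilon=1/2$ is at most $2^p$ times that at $\varepsilon=0$. For $q=0$ the same identity follows from It\^o's formula. Taking $\pi=0$ and $\pi=1$, we see that the exponential L\'evy processes $\zeta$ and $\zeta S^q$ are supermartingales. For $q=*$ the derivative vanishes and both are martingales.

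\textbf{Step 4: optimality.} Take any admissible $(\vartheta,c)$ with $\vartheta=\chi_{\ell^q}$; for $q=*$ take $\chi=\vartheta$. Put $X_v=\cX_{\tau(v)}$ and $\psi_v=\chi_{\tau(v-)}$. The process $\psi$ is predictable, and $C_{\tau(v)}=\int c_t\one_{\{\sigma_t<v\}}dt$ is continuous in $v$. By \eqref{eq:timechange} and the product rule,
\[
d(\zeta X)+\zeta\,dC_\tau=(X_--\psi S^q_-)\,d\zeta+\psi\,d(\zeta S^q).
\]
For $q\in[0,1]$ both integrands on the right are non-negative and locally bounded. So in every case $\zeta X+\int\zeta\,dC_\tau$ is a non-negative supermartingale, and $\E\int_0^\infty\zeta_{\sigma_t}c_t\,dt\le1$.

Now $e^{-R\eta t}\hat c_t^{-R}=\xi^{-R}\zeta_{\sigma_t}$, so Step 2 gives $\E\int_0^\infty\zeta_{\sigma_t}\hat c_t\,dt=1$. The inequality $c^{-p}\ge\hat c^{-p}-p\hat c^{-R}(c-\hat c)$ then yields $J(c)\ge\xi^{-R}$.
\end{proof}

\begin{remark}\label{rem:nig}
For $q=1$ we have $\sigma_t=gt$. The proof then solves the Merton problem for the NIG price $\cS_{U^\infty_t}$ with stock fractions in $[0,1]$, as in \cite{Ka,Nu}. When $|\rho|<1$ the relative jumps of this price fill $(-1,\infty)$, so this constraint is forced by solvency.
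\end{remark}

\begin{proposition}\label{prop:strict}
The map $q\mapsto\xi_q$ is non-increasing on $[0,1]$. We have $\xi_*\ge\xi_0$, with equality if and only if $\pi_*\in[0,1]$. If $|\rho|<1$ and $\xi_{q'}=\xi_q$ for some $q'<q$, then $\pi_{q'}=\pi_q\in\{0,1\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:nested} and Lemma~\ref{lem:germ}, the optimal strategy for $q$ is $q'$-admissible when $q'<q$. This gives monotonicity. The second claim holds because $\Gamma_0(\cdot,\beta_*)$ is non-negative and vanishes only at $\pi_*$.

Suppose that $\xi_{q'}=\xi_q$. Then both optimal strategies give equality in Step 4 for $q'$. Equality forces $c=\hat c$ and $\zeta_vX_v=\E[\int_v^\infty\zeta\,dC_\tau\,|\,\cG_{\tau(v)}]$. So the two wealth processes agree at all times $\tau_{q'}(v)$ and $\tau_{q'}(v-)$.

Take a gap $(u_1,u_2)$ of $\cR_q$. On it, the stock fraction of the $q$-optimal strategy is $\pi_qs/(1-\pi_q+\pi_qs)$, where $s=\cS_u/\cS_{u_1}$. If $q'=0$, the wealth processes agree everywhere, so the holdings agree a.e. If $q'>0$, then $D^{q'}_{u_2}>D^{q'}_{u_1}$, so $(u_1,u_2)$ contains infinitely many gaps of $\cR_{q'}$. The price takes distinct values at their endpoints, because $\bar\rho>0$ and $W^\perp$ is independent of the gaps. Hence the holdings agree on each of these gaps. In both cases $\pi_qs/(1-\pi_q+\pi_qs)=\pi_{q'}$ for at least two values of $s$. This forces $\pi_{q'}=\pi_q\in\{0,1\}$.
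\end{proof}

\section{Application to the Hyper-Rough Heston Model}\label{sec:heston}

\subsection{Setting}

We take the model of \cite[Sec.~5]{AGHH} with the fractional kernel. The clock solves \eqref{eq:heston}, we have $Y_0,\kappa,\theta,\nu,r,\delta>0$, and $W^\perp$ is independent of $M$. Put $\alpha=h+1/2\in(0,1/2)$, so that
\[
\bar K(t)=\frac{t^\alpha}{\Gamma(1+\alpha)},\qquad G'(t)=Y_0+\kappa\theta\bar K(t).
\]
A weak solution exists, and $M$ is a martingale \cite[Thm.~2.13, Lem.~3.1]{AJ}. On $\{U_\infty<\infty\}$ the process $Z$ would be bounded, so that $U_t\ge Y_0t-\bar K(t)\sup|Z|\to\infty$. Hence $U_\infty=\infty$ a.s.

Let $J(h)$ be the frictionless cost and $J(h,\Delta)$ the minimal cost of strategies rebalanced at the dates $k\Delta$. We use the quantities of Section~\ref{sec:verification} with $g=Y_0+\kappa\theta$.

\subsection{The Jump Limit}

\begin{theorem}\label{thm:heston}
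The map $q\mapsto\xi_q$ is continuous on $[0,1]$. As $h\downarrow-1/2$ and $\Delta\downarrow0$ at arbitrary relative speeds,
\[
J(h)\to\xi_*^{-R},\qquad J(h,\Delta)-\xi_q^{-R}\to0\quad\text{with }q=\Delta^{h+1/2}.
\]
If the investor instead rebalances whenever $U$ reaches a multiple of $\varepsilon$, the minimal cost tends to $\xi_0^{-R}$ as $h\downarrow-1/2$ and $\varepsilon\downarrow0$, again at arbitrary speeds. If $|\rho|<1$, then moreover:
\begin{enumerate}[(a)]
\item If $\pi_*\notin\{0,1\}$, then $\xi_*>\xi_q$ for all $q\in(0,1]$. In particular, the frictionless values converge to a limit strictly above the value of the NIG market.
\item If $\pi_*\in(0,1)$, then $\xi_0=\xi_*$, and $J(h,\Delta)-J(h)\to0$ if and only if $\Delta^{h+1/2}\to0$.
\item If $\pi_1\in(0,1)$, then $J(h,\Delta)$ converges to the cost of the NIG market if and only if $\Delta^{h+1/2}\to1$.
\end{enumerate}
\end{theorem}

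\begin{proof}
Along any sequence $\alpha_n\to0$, Assumption~\ref{ass} holds with $G_\infty(t)=gt$. If $\Delta_n\to0$ and $\Delta_n^{\alpha_n}\to q$, then $\bar K_n(y\Delta_n)\to q$ for all $y>0$. So Theorems~\ref{thm:volterra} and~\ref{thm:verification} give $J(h_n,\Delta_n)\to\xi_q^{-R}$. They also give the frictionless limit and the limit for rebalancing on the variance clock.

Let $q_m\to q$. By the above we can choose $\alpha_m,\Delta_m<1/m$ with $|\Delta_m^{\alpha_m}-q_m|<1/m$ and $|J(h_m,\Delta_m)-\xi_{q_m}^{-R}|<1/m$. Since $\Delta_m^{\alpha_m}\to q$, it follows that $\xi_{q_m}\to\xi_q$. Every sequence has a subsequence along which $\Delta^\alpha$ converges, so the assertion for arbitrary speeds follows.

For (a), if $\pi_*\notin[0,1]$, then $\xi_*>\xi_0\ge\xi_q$. If $\pi_*\in(0,1)$, then $\pi_0=\pi_*$, and Proposition~\ref{prop:strict} gives $\xi_*=\xi_0>\xi_q$. This also proves (b). Part (c) follows from Proposition~\ref{prop:strict} with $q=1$.
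\end{proof}

\begin{remark}
Rebalancing on the variance clock uses on average at most $1+G(T)/\varepsilon$ dates in $[0,T]$, and this is bounded uniformly in $h$. In case (b), any fixed sufficiently small loss can therefore be achieved with a bounded expected number of trades as $h\downarrow-1/2$. A calendar grid needs a number that is exponential in $1/(h+1/2)$. For the parameters of \cite[Sec.~5.4]{AGHH}, formula \eqref{eq:star} gives $\pi_*\approx0.52$, so (a) and (b) apply.
\end{remark}

\subsection{The Cost of Calendar Rebalancing for a Fixed Hurst Index}

Now fix $h\in(-1/2,0)$, $|\rho|<1$ and $\Lambda\ne0$. We use the following facts from \cite[Thms.~3.4 and~5.3, and the proof of Thm.~4.1]{AGHH}. Let $(F,Z^F)$ be the solution of the backward equation constructed there, and put $z=Z^F/F$. Then $J(h)=F_0^{R/R_\rho}$ and $z\le0$. The optimal stock and consumption fractions
\[
\hat\Pi=\Lambda/R+\rho z/R_\rho,\qquad\hat\Xi=F^{-1/R_\rho}\ge\eta
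\]
are adapted to the filtration of $M$. Write $\hat X$, $\hat\vartheta$ and $\hat c$ for the optimal wealth, holdings and consumption. There is a positive continuous local martingale $\zeta$ with $\zeta_0=1$ such that $\zeta S$ is a local martingale and
\begin{equation}\label{eq:dual}
e^{-R\eta t}\hat c_t^{-R}=J(h)\,\zeta_t,\qquad\E\int_0^\infty\zeta_t\hat c_t\,dt=1 .
\end{equation}

\begin{theorem}\label{thm:rate}
Let $h\in(-1/2,0)$, $|\rho|<1$ and $\Lambda\neq0$.
\begin{enumerate}[(a)]
\item If $\hat\Pi\notin\{0,1\}$ on a set of positive $\PP\otimes dU$-measure, then
\[
\liminf_{\Delta\downarrow0}\frac{J(h,\Delta)-J(h)}{\Delta^{2h+1}}>0 .
\]
\item If $\rho=0$ and $0<\Lambda<R$, then (a) applies, and the upper limit of the same ratio is finite.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis of (a) also holds if $\rho<0$, $\tilde\kappa\ge0$ and $0<\Lambda(1+|\rho|\sqrt{p/R_\rho})<R$. This includes the parameters of \cite[Sec.~5.4]{AGHH}. Indeed, here $\hat\Pi\ge\Lambda/R>0$, and $\hat\Pi\equiv1$ would make $z$ a constant with $z^2/2>R_\rho\eta_1$. Under the measure $\mathbb Q$ of \cite{AGHH}, the clock satisfies \eqref{eq:volterra} with $\tilde\kappa$ and a martingale $\tilde M$ in place of $\kappa$ and $M$, and
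\[
d\log F=R_\rho(\eta-\hat\Xi)\,dt+(R_\rho\eta_1-z^2/2)\,dU+z\,d\tilde M .
\]
With $m(t)=\E^{\mathbb Q}U_t\to\infty$, we would get $\E^{\mathbb Q}\log F_t\le\log F_0-\gamma m(t)$ for some $\gamma>0$. But the lower bound in \cite[Thm.~3.4]{AGHH} and Jensen's inequality give $\E^{\mathbb Q}\log F_t\ge-R_\rho\eta-R_\rho\eta_1(m(t+1)-m(t))$. So $m$ would grow exponentially, which contradicts $m\le G$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Suppose not. Then along a sequence $\Delta\downarrow0$ there are rebalanced strategies $(\vartheta,c)$ with $J(c)-J(h)\le\varepsilon^2$, where $0<\varepsilon=o(\Delta^\alpha)$. Choose numbers $L$ and $x$, depending on $\Delta$, such that
\[
\varepsilon^2\ll L\ll\Delta^{2\alpha},\qquad\sqrt L\,\Delta^\alpha\ll x\ll\Delta^{2\alpha}.
\]
We show that $\vartheta$ is usually constant over a business time $L$, whereas $\hat\vartheta$ moves by order $\sqrt L$.

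\textbf{Step 1: a small loss forces close tracking.} Let $\Phi(y)=y^{-p}-1+p(y-1)$, which is at least a constant multiple of $|y-1|\wedge(y-1)^2$. By \eqref{eq:dual},
\[
\frac{J(c)-J(h)}{J(h)}=\E\int_0^\infty\zeta\hat c\,\Phi(c/\hat c)\,dt+p\Big(1-\E\int_0^\infty\zeta c\,dt\Big).
\]
The process $N=\zeta X+\int_0^\cdot\zeta c\,dt$ is a non-negative local martingale, so both terms on the right are non-negative. It follows that $\E\int_0^\infty\zeta|c-\hat c|\,dt=O(\varepsilon)$. It also follows that the non-negative supermartingale $N_t-\E[\int_0^\infty\zeta c\,ds\,|\,\cF_t]$ has initial mean $O(\varepsilon^2)$. For the corresponding process $\hat N$ of the optimal strategy, this supermartingale is zero.

Doob's inequalities now give $\sup_t|N_t-\hat N_t|=O_\PP(\varepsilon)$. Hence $X-\hat X=O_\PP(\varepsilon)$ locally uniformly. As $N-\hat N$ is a continuous local martingale, its quadratic variation is $O_\PP(\varepsilon^2)$. Since
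\[
d(N-\hat N)=\zeta S(\vartheta-\hat\vartheta)(\rho\,dM+\bar\rho\,dM^\perp)+(X-\hat X)\,d\zeta,
\]
we obtain $\int_0^T(\vartheta-\hat\vartheta)^2dU=O_\PP(\varepsilon^2)$ for every $T$. So, in business time,
\begin{equation}\label{eq:tracking}
(\vartheta_u-\hat\vartheta_u)/\sqrt L\to0\quad\text{in measure.}
\end{equation}

\textbf{Step 2: most business time lies in long periods.} For $t\in(t_k,t_{k+1}]$ put $b_t=b_t(t_{k+1})$ and $a(t)=\bar K(t_{k+1}-t)$. By Lemma~\ref{lem:passage}, $b$ is non-negative and vanishes at the end of the period. Within the period,
\[
db=-(1+\kappa a)\,dU+\nu a\,dM .
\]
Apply the It\^o--Tanaka formula to the concave function $b\mapsto\int_0^b(x-y)^+dy$. This gives
\[
\frac{\nu^2}2\,\E\int_{t_k}^{t_{k+1}}\one_{\{b<x\}}a^2\,dU\le x\,\E b_{t_k}(t_{k+1})\le x\big(1+\kappa\bar K(\Delta)\big)\,\E[U_{t_{k+1}}-U_{t_k}].
\]
For $y\in(0,1)$ we have $a\ge\bar K(y\Delta)$ outside the last fraction $y$ of each period. Sum over $k$ and use $d\E U\le dG$. We get
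\[
\E\int_0^T\one_{\{b<x\}}\,dU\le C_T\,y+C_T\,x\,(y\Delta)^{-2\alpha}.
\]
Letting $\Delta\downarrow0$ and then $y\downarrow0$, we see that $\one_{\{b_{T_u}<x\}}\to0$ in measure.

Suppose that $b_{T_u}\ge x$ and that the current period ends before business time $u+L$. The drift of $b$ until then is $O(L)=o(x)$. So its martingale part falls by at least $x/2$, with quadratic variation at most $\nu^2\bar K(\Delta)^2L=o(x^2)$. By Doob's inequality this has probability $o(1)$, uniformly in $u$. Hence $\one_{\{\vartheta_{u+L}\ne\vartheta_u\}}\to0$ in measure. Together with \eqref{eq:tracking}, this gives
\begin{equation}\label{eq:smooth}
(\hat\vartheta_{u+L}-\hat\vartheta_u)/\sqrt L\to0\quad\text{in measure.}
\end{equation}

\textbf{Step 3: contradiction.} In business time $\hat\vartheta=\hat\Pi\hat X/\cS$, and $\log(\hat X_u/\cS_u)$ is the sum of $\bar\rho\int_0^u(\hat\Pi-1)\,dW^\perp$ and a functional of $M$. Choose $y_0>0$ such that
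\[
E=\{(\omega,u):u\le1/y_0,\ \hat\Pi_u\ne0,\ |\hat\Pi_u-1|\ge y_0\}
\]
has positive measure. Condition on $M$ and on $W^\perp$ up to time $u$. The increment of $\log(\hat X/\cS)$ over $[u,u+L]$ is then Gaussian with variance $\bar\rho^2\int_u^{u+L}(\hat\Pi_w-1)^2dw$. By Lebesgue's differentiation theorem, this variance is at least $\bar\rho^2y_0^2L(1+o(1))$ a.e.\ on $E$.

The event $|\hat\vartheta_{u+L}/\hat\vartheta_u-1|\le y\sqrt L$ confines this increment to an interval of length at most $3y\sqrt L$ when $L$ is small. For a small fixed $y$, it therefore occupies asymptotically at most half of $E$. This contradicts \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Here $R_\rho=R$ and $\hat\Pi\equiv\pi=\Lambda/R\in(0,1)$, so (a) applies. Put $\mu_t=\hat\Xi_t\exp(-\int_0^t\hat\Xi_s\,ds)$, which integrates to one. By the proof of \cite[Thm.~5.3]{AGHH}, $\mathcal E(z\cdot M)$ is a martingale; let $\hat\PP$ be the measure that it defines. The dynamics of $\log F$ give
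\begin{equation}\label{eq:weight}
e^{-R\eta t-R\eta_1U_t}\mu_t^{-p}=J(h)\,\mathcal E(z\cdot M)_t\,\mu_t .
\end{equation}
Write $u_k=U_{t_{k+1}}-U_{t_k}$ and $Q_t=\sum_k(U_{t_{k+1}\wedge t}-U_{t_k\wedge t})^2$. Let $\lceil t\rceil$ be the first grid date not before $t$. Below, $P(t)$ denotes polynomials that do not depend on $\Delta\le1$.

\textbf{Step 1: moments of the increments.} Since $\kappa\ge0$ and $z\le0$, under both $\PP$ and $\hat\PP$ the process $Z$ equals $\nu M'$ minus a non-decreasing process, where $M'$ is a local martingale with quadratic variation $U$. Hence, for $t<t'$,
\begin{equation}\label{eq:increment}
0\le U_{t'}-U_t\le G(t')-G(t)+\nu\int_0^{t'}\big(\bar K(t'-s)-\bar K((t-s)^+)\big)\,dM'_s .
\end{equation}
In particular $U_t\le G(t)+\nu\bar K(t)\sup_{s\le t}|M'_s|$. By localisation and the Burkholder--Davis--Gundy inequality, all moments of $U_t$ grow at most polynomially under both measures. Taking expectations in \eqref{eq:increment} then gives $d\hat\E U\le dG$. It\^o's isometry and scaling yield
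\[
\hat\E u_k^2\le P(t_k)\Big(\Delta^2+\Delta^{1+2\alpha}\int_0^\infty\big(\bar K(y)-\bar K((y-1)^+)\big)^2dy\Big).
\]
The integral is finite because $\alpha<1/2$. Since $\hat\Xi\ge\eta$, we conclude that
\begin{equation}\label{eq:Q}
\hat\E\int_0^\infty\mu_tQ_t\,dt\le\sum_ke^{-\eta t_k}\,\hat\E u_k^2=O(\Delta^{2\alpha}).
\end{equation}
For one period, the integrand in \eqref{eq:increment} lies in $[0,\bar K(\Delta)]$. So $\E u_k^{2m}\le P(t_k)\Delta^{2\alpha m}$ for each integer $m\ge1$. Also $Q_{\lceil t\rceil}\le U_{t+1}\max_{t_k<t}u_k$. By the Markov and Cauchy--Schwarz inequalities, for fixed $y>0$ and $m$,
\begin{equation}\label{eq:bad}
\PP(Q_{\lceil t\rceil}>y^2)\le P(t)\,\Delta^{\alpha m-1/2}.
\end{equation}

\textbf{Step 2: the strategy.} Let $Y$ be the self-financing fund with $Y_0=1$ that is reset to the stock fraction $\pi$ at each grid date. Buy one unit of it. At each $t_k$ with $k\ge1$, sell $\int_{t_{k-1}}^{t_k}\mu_t\,dt$ units and consume the proceeds during the next period, according to $c_{t+\Delta}=Y_{\lceil t\rceil}\mu_t$. Consume at rate one during the first period, and add the reserve $\Delta^{2\alpha}c^0$. The initial wealth needed is $1+\Delta+\Delta^{2\alpha}$. Rescaling it to one multiplies the cost by $1+O(\Delta^{2\alpha})$. The first period contributes at most $\Delta$ to the cost.

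Let $w(u)=\E(1-\pi+\pi\cS_u)^{-p}$. By It\^o's formula, $w(u)=1-R\eta_1u+O(u^2)$. So there are $y,C>0$ such that $w(u)\le\exp(-R\eta_1u+Cu^2)$ on $[0,y]$, and this bound is decreasing on $[0,y]$. Since $\rho=0$, on the event $\{Q_{\lceil t\rceil}\le y^2\}$ we have
\[
\E\big[Y_{\lceil t\rceil}^{-p}\,\big|\,M\big]=\prod_{t_k<t}w(u_k)\le e^{-R\eta_1U_t+CQ_t}\le e^{-R\eta_1U_t}(1+C'Q_t).
\]
By \eqref{eq:weight} and \eqref{eq:Q}, these events contribute at most $J(h)+O(\Delta^{2\alpha})$ to the cost. On their complements we use only the reserve. By \eqref{eq:bad} they contribute at most
\[
\Delta^{-2\alpha p}\,\Delta^{\alpha m-1/2}\int_0^\infty e^{-\eta t}P(t)\,dt,
\]
which is $O(\Delta^{2\alpha})$ when $m$ is large.
\end{proof}

\appendix
\section{Auxiliary Results and Proofs}\label{app}

We use two classical facts. Given the time $\ell$ of its maximum on $[0,u]$ and its path up to that time, the descent of a Brownian motion after $\ell$ is a Brownian meander of length $u-\ell$ \cite{De}. The law of the meander is absolutely continuous with respect to that of the three-dimensional Bessel process on the same interval \cite{Im}.

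\begin{proof}[Proof of Lemma~\ref{lem:germ}]
For $q=0$ take $\chi=\vartheta^+\wedge(\cX/\cS)$. Let $q>0$, and use $\omega=(D^q/(q\nu),W^\perp)$ as the coordinate path. The assertion only involves null sets on finite horizons. By Girsanov's theorem we may therefore assume that $\omega$ is a planar Brownian motion. We may also assume that $\vartheta_u\ge0$ is a Borel function of $(u,\omega_{\cdot\wedge u})$. Put
\[
\tilde\vartheta_w=\limsup_{m\to\infty}\,m\int_w^{w+1/m}\vartheta_u\,du .
\]
The set $\cR_q$ is Lebesgue-null and $\vartheta$ is a.e.\ constant on its gaps. So $\vartheta_u=\tilde\vartheta_{\ell^q_u}$ a.e.

Let $\mathbf B$ be the law of $(-e^1,e^2)$, where $e^1$ is a three-dimensional Bessel process started at zero and $e^2$ is an independent Brownian motion. Write $\omega\oplus_we$ for the path that follows $\omega$ up to time $w$ and continues with the increments of $e$. For fixed $(w,\omega)$, the function $e\mapsto\tilde\vartheta_w(\omega\oplus_we)$ depends only on the germ of $e$ at zero. By Blumenthal's zero-one law it is $\mathbf B$-a.s.\ equal to
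\[
\chi_w(\omega):=\int\tilde\vartheta_w(\omega\oplus_we)\,\mathbf B(de)\in[0,\infty].
\]
The process $\chi$ is a Borel function of $(w,\omega_{\cdot\wedge w})$, hence predictable.

Fix $u$, and condition on $\ell^q_u$ and on the path up to that time. By the two facts above and the independence of the coordinates, the law of the increments on $[\ell^q_u,u]$ is absolutely continuous with respect to the restriction of $\mathbf B$. Hence $\tilde\vartheta_{\ell^q_u}=\chi_{\ell^q_u}$ a.s., and so $\vartheta_u=\chi_{\ell^q_u}$ a.e.

Finally, the constant value of $\vartheta$ on a gap is at most $\cX/\cS$ at almost every point of that gap. By continuity the same holds at its left endpoint. So we may replace $\chi$ by $\chi\wedge(\cX/\cS)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AJ} E.~Abi Jaber. Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels. \emph{Bernoulli} 27 (2021).
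\bibitem{AA} E.~Abi Jaber and E.~Attal. Simulating integrated Volterra square-root processes and Volterra Heston models via Inverse Gaussian. arXiv:2504.19885.
\bibitem{AAR} E.~Abi Jaber, E.~Attal and M.~Rosenbaum. From hyper roughness to jumps as $H\to-1/2$. arXiv:2503.16985.
\bibitem{AAS} E.~Abi Jaber, E.~Attal and A.~S{\o}jmark. Volterra clocks and their pure-jump limits: hitting times of curved boundaries. arXiv:2605.29073.
\bibitem{AD} E.~Abi Jaber and N.~De Carvalho. Reconciling rough volatility with jumps. \emph{SIAM J. Financial Math.} 15 (2024).
\bibitem{AGHH} E.~Abi Jaber, F.~Gutekunst, M.~Herdegen and D.~Hobson. Optimal investment and consumption in financial markets with integrated variance clocks. arXiv:2609.26349.
\bibitem{BDG} E.~Bayraktar, Y.~Dolinsky and J.~Guo. Continuity of utility maximization under weak convergence. arXiv:1811.01420.
\bibitem{Be} J.~Bertoin. A fragmentation process connected to Brownian motion. \emph{Probab. Theory Related Fields} 117 (2000).
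\bibitem{BKL} D.~Bertsimas, L.~Kogan and A.~W.~Lo. When is time continuous? \emph{J. Financial Econ.} 55 (2000).
\bibitem{DS} F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} 300 (1994).
\bibitem{De} I.~V.~Denisov. A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28 (1984).
\bibitem{Fu} M.~Fukasawa. Discretization error of stochastic integrals. \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{GT} E.~Gobet and E.~Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance Stoch.} 5 (2001).
\bibitem{HHJ} M.~Herdegen, D.~Hobson and J.~Jerome. An elementary approach to the Merton problem. \emph{Math. Finance} 31 (2021).
\bibitem{Im} J.-P.~Imhof. Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21 (1984).
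\bibitem{JR} P.~Jusselin and M.~Rosenbaum. No-arbitrage implies power-law market impact and rough volatility. \emph{Math. Finance} 30 (2020).
\bibitem{Ka} J.~Kallsen. Optimal portfolios for exponential L\'evy processes. \emph{Math. Methods Oper. Res.} 51 (2000).
\bibitem{LZ} K.~Larsen and G.~\v{Z}itkovi\'c. Stability of utility-maximization in incomplete markets. \emph{Stochastic Process. Appl.} 117 (2007).
\bibitem{Mc} R.~McCrickerd. Fast-excursion limit of the Heston model. arXiv:2606.06737.
\bibitem{Me} S.~Mechkov. Fast-reversion limit of the Heston model. SSRN preprint, 2015.
\bibitem{Nu} M.~Nutz. Power utility maximization in constrained exponential L\'evy models. \emph{Math. Finance} 22 (2012).
\bibitem{Sa} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
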